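\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Sharp Gaussian approximation of moments]{Sharp Gaussian approximation of moments under Bernstein's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We improve the estimates of Lis \cite{lis} and extend them to centered summands and all real $p\geq2$. Suppose that independent centered variables have standard deviations at most $a$ and satisfy Bernstein's moment condition with scale $a/\sqrt2$ up to order $2\lceil p/2\rceil$. Then the $L_p$ norm of their sum is within $pa/(e\sqrt2)$ of that of the corresponding Gaussian variable, and $1/(e\sqrt2)$ is the best constant independent of $p$. For each real $p\geq4$ we also find the least multiple of $a^2$ which, added to the variance, makes the Gaussian moment an upper bound.
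\end{abstract}

\maketitle

\section{Introduction}

Let $S=\sum_{k=1}^nX_k$ be a sum of independent centered variables with variances $\sigma_k^2>0$. Put $v=\sum_k\sigma_k^2$ and $\sigma_*=\max_k\sigma_k$, and let $\gamma_p$ be the $L_p$ norm of a standard Gaussian variable. Lata\l a \cite{latala} proved that $|\|S\|_p-\gamma_p\sqrt v|\leq p\sigma_*$ for $p\geq3$ and symmetric summands with logarithmically concave tails. Lis \cite{lis} replaced the assumption on the tails by
\begin{equation}\label{eq:lis}
|\E X_k^l|\leq C^{l-2}\frac{l!}{2^{l/2}}\sigma_k^l\quad\text{for } 2\leq l\leq 2r,\qquad r=\lceil p/2\rceil,
\end{equation}
where $C\geq1$. For symmetric summands he bounded the error by $\sqrt{3\lceil C^2\rceil}\,\sigma_*$ when $2\leq p\leq4$, and by $2\lceil C^2(r-1)\rceil\sigma_*$ when $p=2r$. For centered summands and $p=2r$ he obtained the one-sided bound $2\lceil C^2r(r-1)/2\rceil\sigma_*$. For the remaining $p$ his comparison with Rademacher sums contains a multiplicative factor greater than one.

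We prove in Theorem \ref{thm:additive} that \eqref{eq:lis} alone gives, for every real $p\geq2$,
\begin{equation}\label{eq:intro1}
\big|\|S\|_p-\gamma_p\sqrt v\big|\leq\frac{p\,C\sigma_*}{e\sqrt2}.
\end{equation}
Thus symmetry is not needed, and the error is linear in both $p$ and $C$. The constant $1/(e\sqrt2)$ cannot be replaced by a smaller one independent of $p$. The main step is Theorem \ref{thm:variance}, by which, under the same assumptions,
\begin{equation}\label{eq:intro2}
v-(r+2)C^2\sigma_*^2\leq\gamma_p^{-2}\|S\|_p^2\leq v+d_pC^2\sigma_*^2 .
\end{equation}
Here $d_p=1$ for $2\leq p\leq4$, while for $p\geq4$
\begin{equation}\label{eq:dp}
d_p=\frac{p(p-2)}8\ \text{ in general},\qquad d_p=\frac{p-2}2\ \text{ for symmetric summands}.
\end{equation}
Both values in \eqref{eq:dp} are optimal for every real $p\geq4$, among constants independent of $C$. By \eqref{eq:intro2}, for fixed $p$, $C$ and $\sigma_*$ the error in \eqref{eq:intro1} is $O(v^{-1/2})$. For even $p$ the upper bound in \eqref{eq:intro2} is implicit, up to rounding, in Lemmas 4 and 6 of \cite{lis}, so the difficulty lies in the other exponents.

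Asymptotic expansions of absolute moments go back to von Bahr \cite{bahr}. Bounds for $|\|S\|_p-\gamma_p\sqrt v|$ also follow from estimates of transport distances, with constants depending on $p$ in \cite{bobkov}, and with unspecified absolute constants for sub-exponential summands in \cite[Section 2.3]{fk}. The exact Rosenthal bounds of \cite{utev,pinelis} concern constraints on the second and $p$-th moments. The sharp comparisons under Bernstein-type assumptions in \cite{kca} are with the Laplace law. Our upper bound for $p>4$ comes from an expansion of the characteristic function of the accompanying compound Poisson law, with a remainder controlled for all values of $v$.

We will work with a slightly weaker assumption than \eqref{eq:lis}. The sequence $(X_k)$ is said to satisfy $B(r,a)$ if
\[
\sigma_k\leq a\quad\text{and}\quad|\E X_k^l|\leq a^{l-2}\frac{l!}{2^{l/2}}\sigma_k^2\qquad\text{for }2\leq l\leq2r,\ 1\leq k\leq n .
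\]
The second inequality is Bernstein's condition with scale $a/\sqrt2$, and \eqref{eq:lis} implies $B(r,C\sigma_*)$. Everywhere below $q=p/2$, $r=\lceil q\rceil$, $(q)_j=q(q-1)\cdots(q-j+1)$, $x_\pm=\max\{\pm x,0\}$, and $M(X)=\gamma_p^{-p}\E|X|^p$. Characteristic functions $\varphi_X$ are evaluated at $t>0$ and regarded as functions of $s=t^2/2$. We write $(\varepsilon_k)$ for independent random signs and $\mathcal E$ for a symmetric exponential variable of variance one.

\section{Centered variables and moments of order $2\leq p\leq4$}

We first put the classical Fourier formula for absolute moments (see \cite{bahr,haagerup}) in a convenient form. Let $r-1<q<r$. Suppose that $F$ is a measurable real function on $(0,\infty)$ and $F-T_F=O(\min\{s^r,s^{r-1}\})$ for a polynomial $T_F$ of degree less than $r$. We set
\[
I(F)=\frac1{\Gamma(-q)}\int_0^\infty\big(F(s)-T_F(s)\big)s^{-q-1}\,ds .
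\]
The functional $I$ is linear. Since $\Gamma(-q)$ has sign $(-1)^r$, the functional $(-1)^rI$ is increasing on functions with a common $T_F$.

\begin{lem}\label{lem:I}
For $w>0$ and integers $j\geq0$, $I(s^je^{-ws})=(-1)^j(q)_jw^{q-j}$. If $\E X^{2r}<\infty$, then $I(\re\varphi_X)=M(X)$.
\begin{proof}
By the Cauchy--Saalsch\"utz formula for the gamma function, $I(s^je^{-ws})=w^{q-j}\Gamma(j-q)/\Gamma(-q)$. Scaling gives $I(\cos(x\sqrt{2s}))=c|x|^p$ for a constant $c$, and Fubini's theorem gives $I(\re\varphi_X)=c\,\E|X|^p$. For a standard Gaussian variable the left-hand side is $I(e^{-s})=1$, so $c=\gamma_p^{-p}$.
\end{proof}
\end{lem}

\begin{lem}\label{lem:cos}
If $Y\neq0$ almost surely and $\E Y^2\leq K$, then
\[
\E\,\frac{1-\cos tY}{Y^2}\geq s\Big(1-\frac{Ks}{18}\Big)_+^3 .
\]
\begin{proof}
For $0<|z|\leq3$, Euler's product and Bernoulli's inequality give
\[
\frac{\sin^2z}{z^2}=\prod_{j\geq1}\Big(1-\frac{z^2}{\pi^2j^2}\Big)^2\geq\prod_{j\geq1}\Big(1-\frac{z^2}9\Big)^{18/(\pi^2j^2)}=\Big(1-\frac{z^2}9\Big)^3 .
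\]
Hence $(1-\cos tY)/Y^2\geq s(1-sY^2/18)_+^3$, and we apply Jensen's inequality.
\end{proof}
\end{lem}

The next two lemmas take the place of Lemma 2 of \cite{lis} when the characteristic functions are not real.

\begin{lem}\label{lem:modulus}
Under $B(2,1)$ we have $|\varphi_S|\leq e^{-vs(1-s)}$ for $0<s\leq1$.
\begin{proof}
Fix $k$ and put $x=\sigma_k^2s\leq s$ and $h=1-s$. Let $D$ be the difference of two independent copies of $X_k$. Then $\E D^2=2\sigma_k^2$ and $\E D^4\leq(6+3\sigma_k^2)\E D^2$. Lemma \ref{lem:cos}, applied to the law $y^2\Pb(D\in dy)/\E D^2$, yields
\[
1-|\varphi_{X_k}|^2=\E(1-\cos tD)\geq2x(1-s/3-x/6)^3 .
\]
We claim that $(1-s/3-x/6)^3(1+xh)\geq h$ for $0\leq x\leq s$. The left-hand side is logarithmically concave in $x$, so only the endpoints matter. At $x=0$ this is Bernoulli's inequality. At $x=s$ the difference of the two sides equals
\[
\tfrac18(1-h)\big[(1-h)(1-2h)+3h^3+h^4\big].
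\]
This is nonnegative, since $(1-h)(1-2h)$ is nonnegative for $h\leq1/2$ and is always at least $-1/8$. Therefore $|\varphi_{X_k}|^2\leq(1-xh)/(1+xh)\leq e^{-2xh}$, and we multiply over $k$.
\end{proof}
\end{lem}

\begin{lem}\label{lem:phase}
Assume $B(2,1)$ and $v\geq9$. Then for all $y\in\mathbb R$ and $s>0$,
\[
\re\varphi_{S+y}+(y^2+4)s\geq e^{-(v-4)s}.
\]
\begin{proof}
For $s\geq1/2$ the left-hand side is at least $1$. For $1/5\leq s\leq1/2$, by Lemma \ref{lem:modulus}, it is at least $4/5-e^{-36/25}>e^{-1}\geq e^{-(v-4)s}$.

Let $s\leq1/5$. We have $\re\varphi_{X_k}\geq1-\sigma_k^2s\geq4/5$. Since $\E|X_k|^3\leq\sqrt6\sigma_k^2$, also $|\im\varphi_{X_k}|\leq\sqrt{4/3}\,\sigma_k^2s^{3/2}$. Thus $\varphi_S=\rho e^{\ii\theta}$, where
\[
\theta^2\leq\tfrac{25}{12}v^2s^3,\qquad e^{-vs-5vs^2/8}\leq\prod_k(1-\sigma_k^2s)\leq\rho\leq e^{-z},\qquad z=\tfrac45vs .
\]
Minimizing a quadratic function of $ty$, we get
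\[
\re\varphi_{S+y}+y^2s\geq\rho-\frac{\rho(\theta+ty)^2}2+\frac{(ty)^2}2\geq\rho-\frac{\rho\theta^2}{2(1-\rho)} .
\]
Put $w=(v-4)s\geq5vs/9$, so that $z\leq36w/25$. Using $z^2/(e^z-1)\leq1-e^{-z}$ and the concavity of $1-e^{-z}$, we obtain
\[
\frac{\rho\theta^2}{2(1-\rho)}\leq\frac{625}{384}\,\frac{sz^2}{e^z-1}\leq\frac{75}{32}\,s(1-e^{-w}).
\]
On the other hand, $we^{-w}\leq1-e^{-w}$ gives
\[
\rho+4s\geq e^{-w}\big(1-4s-\tfrac98sw\big)+4s\geq e^{-w}+\tfrac{23}8s(1-e^{-w}).
\]
As $23/8>75/32$, the lemma follows.
\end{proof}
\end{lem}

\begin{prop}\label{prop:small}
Assume $B(2,1)$. Then for $2\leq p\leq4$ and $y\in\mathbb R$,
\[
M(S)\leq(v+1)^q\quad\text{and}\quad M(S+y)\geq(v-4)_+^q .
\]
\begin{proof}
By continuity we may take $2<p<4$. We have $\re\varphi_S\leq(1-s)e^{-vs}+s$. For $s\leq1$ this follows from Lemma \ref{lem:modulus} and convexity, as in the proof of \cite[Lemma 2]{lis}. For $s\geq1$ the right-hand side is at least $1$. Both sides have $T_F=1-vs$, so Lemma \ref{lem:I} gives $M(S)\leq v^q+qv^{q-1}\leq(v+1)^q$.

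If $v\leq9$, then $\|S+y\|_p^2\geq v\geq\sqrt3(v-4)_+\geq\gamma_p^2(v-4)_+$. If $v>9$, we apply $I$ to the inequality of Lemma \ref{lem:phase}, both sides of which have $T_F=1-(v-4)s$.
\end{proof}
\end{prop}

\section{Lower bounds and even moments}

Following Lata\l a \cite{latala}, we raise the exponent in steps of two. To dispense with symmetry we minimize over translations. The identity used below is the one behind the zero bias transformation \cite{gr}.

\begin{prop}\label{prop:lower}
Under $B(2,1)$ we have $M(S)\geq(v-r-2)_+^q$ for all $p\geq2$. If $p=2r$ and $\sigma_*\leq1$, then $M(S)\geq\prod_{i=0}^{r-1}(v-i)_+$.
\begin{proof}
We may assume that $\E|S|^p<\infty$. Let $\mu_p(S)=\min_y\E|S+y|^p$, let $p\geq4$, and put $f(x)=|x|^{p-2}x$. At the minimizing $y$ we have $\E f(S+y)=0$. Hence, with $S_k=S-X_k$,
\begin{align*}
\mu_p(S)&=\E Sf(S+y)=\sum_k\E X_k\big(f(S_k+y+X_k)-f(S_k+y)\big)\\
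&=(p-1)\sum_k\int_0^1\E X_k^2|S_k+y+\tau X_k|^{p-2}d\tau\geq(p-1)\sum_k\sigma_k^2\mu_{p-2}(S_k).
\end{align*}
Moreover $\gamma_p^p=(p-1)\gamma_{p-2}^{p-2}$ and $\E S_k^2\geq v-1$. Both bounds now follow, for $\gamma_p^{-p}\mu_p(S)$, by induction on $r$. The first starts from Proposition \ref{prop:small} and is trivial for $p=2$. The second starts from $\mu_2(S)=v$.
\end{proof}
\end{prop}

For upper bounds we pass to the compound Poisson variable $Z$ with $\varphi_Z=\exp\sum_k(\varphi_{X_k}-1)$. The following comparison is known (see \cite{utev,pinelis}), and we include its short proof.

\begin{lem}\label{lem:poisson}
If $p\geq4$ and all $\E|X_k|^p$ are finite, then $M(S)\leq M(Z)$.
\begin{proof}
Let $f(x)=\E|x+W|^p$ for some $W\in L_p$, and let $U_j$ be the sum of $j$ independent copies of $X_k$. Since $f''$ is convex, so is $h(x)=\E f(x+X_k)-f(x)$. Thus $\E f(U_{j+1})-\E f(U_j)=\E h(U_j)$ is nondecreasing in $j$. By Jensen's inequality, $\E f(X_k)\leq\E f(U_N)$ for an independent Poisson variable $N$ of mean one. We replace the summands in this way one after another.
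\end{proof}
\end{lem}

Assume $B(r,1)$, and let $Y$ have the law $v^{-1}\sum_ky^2\Pb(X_k\in dy)$. Then
\begin{equation}\label{eq:psi}
\varphi_Z=e^{-vs+v\psi},\qquad\psi=\E\,\frac{e^{\ii tY}-1-\ii tY+t^2Y^2/2}{Y^2},\qquad0\leq\re\psi\leq s .
\end{equation}
Put $u=\sqrt s$, $\lambda=\sqrt{4/3}$ and $c_l=2^{l/2}\E Y^{l-2}/l!$, so that $|c_l|\leq1$ for $l\leq2r$. For odd $l<2r$ the Cauchy--Schwarz inequality gives $2^{l/2}\E|Y|^{l-2}/l!\leq\sqrt{1+1/l}$. Hence, by Taylor's formula,
\begin{equation}\label{eq:taylor}
\Big|\psi-\sum_{3\leq j<l}c_j(\ii u)^j\Big|\leq\lambda u^l\qquad\text{for }3\leq l\leq2r,\ u>0,
\end{equation}
and $\lambda$ may be replaced by $1$ when $l$ is even.

The next bound is a generating function form of the count in \cite[Lemma 6]{lis}.

\begin{lem}\label{lem:even}
If $p=2r\geq4$ and $B(r,1)$ holds, then
\[
M(S)\leq\sum_{m=0}^{r-1}(r)_m\binom{r+m-1}{2m}v^{r-m}.
\]
\begin{proof}
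The number $M(Z)/r!$ is the modulus of the coefficient of $u^{2r}$ in $\exp(v\sum_{l=2}^{2r}c_l(\ii u)^l)$. It is at most the coefficient of $u^{2r}$ in $\exp(vu^2/(1-u))$, which equals $\sum_{j=1}^r\binom{2r-j-1}{j-1}v^j/j!$. We put $j=r-m$ and use Lemma \ref{lem:poisson}.
\end{proof}
\end{lem}

\section{Upper bounds for real $p>4$}

Until the statement of Theorem \ref{thm:variance} we assume that $r\geq3$, $r-1<q<r$ and $B(r,1)$ holds. We write $d=d_p$, so $d=q(q-1)/2$ in general and $d=q-1$ for symmetric summands. Our aim is the inequality
\begin{equation}\label{eq:aim}
M(Z)\leq v^q+\sum_{m=1}^{r-1}(q)_mw_mv^{q-m}\qquad\text{with } w_m\leq\frac{d^m}{m!}.
\end{equation}
It implies $M(Z)\leq(v+d)^q$ by Taylor's formula, because the $r$-th derivative of $x\mapsto x^q$ is positive.

\begin{lem}\label{lem:powers}
Let $F\colon(0,\infty)\to\mathbb C$ satisfy $|F(x)-\sum_{i<l}F_ix^i|\leq Kx^l$ for all $x>0$ and $0\leq l\leq L$. For $j\geq1$, let $F_{j,i}$ be the coefficients of $(\sum_{i<L}F_ix^i)^j$. Then for $0\leq l\leq L$,
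\[
\Big|F(x)^j-\sum_{i<l}F_{j,i}x^i\Big|\leq K^j\binom{l+j-1}{j-1}x^l .
\]
For $l<L$ the same constant bounds $|F_{j,l}|$.
\begin{proof}
The bounds on the coefficients follow from those on the remainders by letting $x\to0$. In particular $|F_i|\leq K$. If $R_l$ denotes the remainder after the terms of degree less than $l$, then
\[
R_l(F^{j+1})=\sum_{i<l}F_ix^iR_{l-i}(F^j)+R_l(F)F^j .
\]
Induction and the identity $\sum_{i=0}^l\binom{i+j-1}{j-1}=\binom{l+j}j$ complete the proof.
\end{proof}
\end{lem}

For an integer $J\geq2$, Taylor's formula for the exponential and \eqref{eq:psi} give
\begin{equation}\label{eq:exp}
\varphi_Z=e^{-vs}\sum_{j<J}\frac{(v\psi)^j}{j!}+\rho,\qquad
|\rho|\leq\frac{|v\psi|^J}{(J-1)!}\int_0^1\theta^{J-1}e^{-\theta vs}\,d\theta .
\end{equation}
The variable $Z$ may be a lattice variable, so $\varphi_Z$ need not decay. The weight $\theta^{J-1}$ compensates for this.

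\begin{lem}\label{lem:sym}
Inequality \eqref{eq:aim} holds for symmetric summands, with $d=q-1$.
\begin{proof}
Here $0\leq\psi\leq s^2$. By \eqref{eq:taylor}, Lemma \ref{lem:powers} applies to $\psi/s^2$ in the variable $s$, with $K=1$ and $L=r-2$. Take $J=\lceil r/2\rceil$ and expand $\psi^j$, $1\leq j<J$, with a remainder of order $s^r$. The coefficient of $s^{m+j}$, or the constant in the remainder if $m+j=r$, is at most $\binom{m-1}{j-1}$ in modulus. By Lemma \ref{lem:I} and the identity $(q)_{m+j}=(q)_m\,j!\binom{q-m}j$, the pair $(m,j)$ contributes at most
\[
\binom{m-1}{j-1}\binom{q-m}j\leq\binom{m-1}{j-1}\binom{r-m}j,\qquad1\leq j\leq\min\{m,r-m,J-1\},
\]
to $w_m$.

We have $\rho\geq0$ and $T_\rho=0$, so $I(\rho)\leq0$ for odd $r$. For $r=2J$, \eqref{eq:exp} gives
\[
I(\rho)\leq\frac{(q)_{2J}v^{q-J}}{(J-1)!}\int_0^1\theta^{q-J-1}d\theta=(q)_J\binom{q-J-1}{J-1}v^{q-J}.
\]
The last binomial coefficient is at most $1$, so it can take the place of the unused pair $m=j=J$.

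Thus $w_1\leq q-1$. For $m\geq3$, Vandermonde's identity gives $w_m\leq\binom{r-1}m\leq(r-2)^m/m!\leq d^m/m!$. Finally, with $x=q-2$, the number $w_2$ is at most $x$ for $r=3$, at most $2x-1$ for $r=4$, and at most $x+\binom x2$ for $r\geq5$. Each of these is at most $(x+1)^2/2=d^2/2$.
\end{proof}
\end{lem}

\begin{lem}\label{lem:large}
Inequality \eqref{eq:aim} holds for centered summands and $r\geq4$, with $d=q(q-1)/2$.
\begin{proof}
We apply Lemma \ref{lem:powers} to $\psi/u^3$ in the variable $u$, with $K=\lambda$ and $L=2r-3$. The coefficients of odd powers of $u$ in $\psi^j$ are purely imaginary. Let $h\geq r$ be an integer with $0\leq2h-3j\leq L$. Expanding $\psi^j$ with a remainder of order $s^h$ and using Lemma \ref{lem:I}, we get
\begin{equation}\label{eq:terms}
\frac{v^j}{j!}I(e^{-vs}\re\psi^j)=\sum_{j/2\leq m\leq h-j}\theta_{m,j}\,(q)_m\lambda^j\binom{2m-1}{j-1}\binom{q-m}jv^{q-m},
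\end{equation}
where $|\theta_{m,j}|\leq1$. If $J=2\kappa$ and $r/3\leq\kappa<q$, then \eqref{eq:exp} and $|\psi|^J\leq\lambda^Js^{3\kappa}$ give
\begin{equation}\label{eq:rho}
|I(\re\rho)|\leq\frac{\lambda^J|(q)_{3\kappa}|v^{q-\kappa}}{(J-1)!\,(q-\kappa)}=(q)_\kappa\lambda^{2\kappa}\Big|\binom{q-\kappa-1}{2\kappa-1}\Big|v^{q-\kappa}.
\end{equation}
We choose $\kappa=\lceil r/3\rceil\geq2$ and $h=\max\{r,\lceil3j/2\rceil\}$. All pairs $(m,j)$ with $1\leq j<J$ then satisfy $m+j\leq r$, except for $(\kappa,2\kappa-1)$, which occurs when $r=3\kappa-2$. In particular, only $m\leq r-1$ occur.

\emph{The case $m=1$.} The only terms are $c_4s^2$ in $\re\psi$ and $-c_3^2s^3$ in $\re\psi^2$. Neither is a remainder, as $h\geq4$. Their exact contribution is
\begin{equation}\label{eq:first}
\Big(c_4+\frac{q-2}2c_3^2\Big)q(q-1)v^{q-1}\leq qdv^{q-1}.
\end{equation}

\emph{The case $m=2$.} Put $x=q-2>1$, so that $2d=(x+1)(x+2)$. By \eqref{eq:terms} and \eqref{eq:rho},
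\[
w_2\leq\lambda x+3\lambda^2\binom x2+3\lambda^3\Big|\binom x3\Big|+\lambda^4\max\Big\{1,\frac4x\Big\}\Big|\binom x4\Big| .
\]
If $x\geq3$, Vandermonde's identity gives $w_2\leq\frac{64}{27}\binom{x+3}4\leq\frac{64}{27}\cdot\frac{d^2}6<\frac{d^2}2$. If $1<x<3$, then
\[
w_2\leq\lambda x+2x(x-1)+\lambda^3x+\tfrac8{27}\leq2x^2+x+\tfrac12\leq\tfrac18(x+1)^2(x+2)^2=\tfrac12d^2 .
\]

\emph{The case $m\geq3$.} Put $N=r-1\geq m$, so that $d\geq N(N-1)/2$. Since $\lambda^j\leq(4/3)^m$, Vandermonde's identity shows that the pairs with $m+j\leq r$ contribute to $w_mm!/d^m$ at most
\[
Q_m=\Big(\frac43\Big)^m\binom{N+m}{2m}\frac{2^mm!}{N^m(N-1)^m}.
\]
For $N\geq3$ we have $(N+3)(N+2)\leq5N(N-1)$ and $(N+1)(N-2)\leq N(N-1)$. Hence $Q_3\leq64/81$. Moreover,
\[
\frac{Q_{m+1}}{Q_m}=\frac{4(N+m+1)(N-m)}{3(2m+1)N(N-1)}\leq\frac{4(N+1)}{21(N-1)}<1 .
\]
It remains to add the exceptional pair and \eqref{eq:rho} when $m=\kappa\geq3$. In this case $2m-3<q-m<2m$, and $q-m<2m-2$ if the exceptional pair occurs. As $|\binom yj|\leq1$ for $0\leq y\leq j$, these two terms add at most $2m(4/3)^m$ to $w_m$. Now $N\geq3m-3$, so $d\geq5m$. Therefore they add at most $2m(4/15)^m\leq6(4/15)^3<17/81$ to $w_mm!/d^m$.
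\end{proof}
\end{lem}

For $4<p<6$ the bounds on absolute values are too crude, and we use a one-sided estimate instead.

\begin{lem}\label{lem:middle}
Inequality \eqref{eq:aim} holds for centered summands and $r=3$, with $d=q(q-1)/2$.
\begin{proof}
Write $\psi=A+\ii B$. We have $\E Y^2\leq6$, $\E Y^4\leq90$, $c_4s^2-s^3\leq A\leq s^2$ and $B^2\leq\frac43s^3$. We first show that
\begin{equation}\label{eq:B}
B^2\leq s^3+\tfrac75s^4 .
\end{equation}
This is clear for $s\geq1/3$. Fix $s<1/3$. Replacing $Y$ by $-Y$ if necessary, we may assume that $|B|=\E(tY-\sin tY)/Y^2$. Let $c=(c_3)_+\leq1$. Then $\E Y_+^2\geq9c^2/2$, so $(\E Y_-^3)^2\leq90(6-9c^2/2)$. The inequality $z-\sin z\leq z^3/6+z_-^5/120$ now gives
\[
|B|\leq s^{3/2}\Big(c+s\sqrt{\tfrac65-\tfrac9{10}c^2}\Big).
\]
By the Cauchy--Schwarz inequality,
\[
B^2/s^3\leq(1+s)\big(c^2+s(\tfrac65-\tfrac9{10}c^2)\big)\leq(1+s)(1+\tfrac3{10}s)\leq1+\tfrac75s,
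\]
which is \eqref{eq:B}.

By Lemma \ref{lem:cos}, $A\leq s\alpha$, where $\alpha=1-(1-s/3)_+^3\leq\min\{1,s\}$. For $s\leq3$ we have $\alpha=s(1-s/3+s^2/27)\leq se^{-s/3}$. It follows that $\alpha^3\leq s^2/e\leq\frac38s^2$ for all $s$. Summing the exponential series, we get
\[
e^{vA}-1-vA\leq\tfrac5{16}v^2s^4+\tfrac38s^2(e^{vs}-1-vs).
\]
Also $e^{vA}\cos vB\geq(1+vA)(1-v^2B^2/2)-(e^{vA}-1-vA)$. Altogether,
\begin{align*}
\re\varphi_Z\geq{}&e^{-vs}\Big(1+v(c_4s^2-s^3)-\tfrac12v^2s^3-\tfrac{81}{80}v^2s^4-\tfrac23v^3s^5\Big)\\
&-\tfrac38\int_0^vws^4e^{-ws}\,dw .
\end{align*}
Both sides have the same $T_F$, and $I$ reverses the inequality since $r$ is odd. Lemma \ref{lem:I} gives \eqref{eq:aim} with $w_1=(q-1)(c_4+\frac{q-2}2)\leq d$ and, for $x=q-2\in(0,1)$,
\begin{align*}
w_2&=x+\tfrac{81}{80}x(1-x)+\tfrac23x(1-x)(2-x)+\tfrac38(1-x)\\
&\leq\tfrac38+3x-3x^2+\tfrac34x^3 .
\end{align*}
Since $d^2/2=(4+12x+13x^2+6x^3+x^4)/8$, we conclude that $d^2/2-w_2\geq((1-6x)^2+x^2)/8>0$.
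\end{proof}
\end{lem}

\begin{thm}\label{thm:variance}
Let $p\geq2$, $r=\lceil p/2\rceil$, and let $X_1,\dots,X_n$ be independent centered variables satisfying $B(r,a)$. Let $d_p=1$ for $p\leq4$, and let $d_p$ be given by \eqref{eq:dp} for $p\geq4$. Then
\[
\gamma_p\big(v-(r+2)a^2\big)_+^{1/2}\leq\|S\|_p\leq\gamma_p\big(v+d_pa^2\big)^{1/2}.
\]
For each $p\geq4$, neither of the two values in \eqref{eq:dp} can be decreased. This remains true for identically distributed summands satisfying \eqref{eq:lis}, with $a=C\sigma_*$ and $C\geq1$ arbitrary.
\begin{proof}
The case $p=2$ is trivial, and by homogeneity we may take $a=1$. The lower bound is Proposition \ref{prop:lower}. The upper bound is Proposition \ref{prop:small} for $p\leq4$. For $r\geq3$ and $q<r$ it follows from Lemma \ref{lem:poisson} and Lemmas \ref{lem:sym}--\ref{lem:middle}, and for $q=r$ we let $q$ increase to $r$.

To prove optimality, let $\xi=|\mathcal E|$ in the centered case and $\xi=\mathcal E$ in the symmetric case. Fix $v>0$ and let $X_1,\dots,X_n$ be independent copies of $\eta\xi-\E\eta\xi$, where $\eta$ is an independent Bernoulli variable of mean $v/n$. As $n\to\infty$, we have $n\E X_1^l\to v\E\xi^l$ for $l\geq2$. Since $\E|\xi|^l=l!2^{-l/2}$, for any fixed $a>1$ and large $n$ condition \eqref{eq:lis} holds with $C=a/\sigma_*$. The sums converge in law to a compound Poisson variable $Z_v$ of the form \eqref{eq:psi}, where $Y$ has the law $y^2\Pb(\xi\in dy)$. (The connection of these laws with Bernstein's inequality is known; see \cite{kca}.) By Fatou's lemma, an upper bound with $d'$ in place of $d_p$ would imply $M(Z_v)\leq(v+d')^q$ for all $v>0$.

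Here $c_4=1$, and $c_3$ equals $1$ in the centered case and $0$ in the symmetric case. We claim that, as $v\to\infty$,
\[
M(Z_v)=v^q+\Big(1+\frac{q-2}2c_3^2\Big)q(q-1)v^{q-1}+O(v^{q-2}).
\]
For integer $q$ this is read off from the coefficient of $s^q$ in $e^{-vs}e^{v\psi}$. For noninteger $q>2$, note that \eqref{eq:taylor} now holds for all $l\geq3$. We may therefore use \eqref{eq:terms}--\eqref{eq:first} with $\kappa=\max\{2,\lceil r/3\rceil\}$ and $h=\max\{r,2j+2\}$, which proves the claim. Comparing the coefficients of $v^{q-1}$ gives $d'\geq d_p$.
\end{proof}
\end{thm}

As a consequence we obtain a version of Proposition 4 of \cite{lis} without the factor $(2\lfloor q\rfloor+1)/(2\lfloor q\rfloor-1)$.

\begin{cor}\label{cor:rad}
Let $p\geq2$, assume \eqref{eq:lis}, and let $\sigma_1\geq\dots\geq\sigma_n$. If $m=r-1+\lceil d_pC^2\rceil<n$, then
\[
\E\Big|\sum_{k=m+1}^nX_k\Big|^p\leq\E\Big|\sum_{k=1}^n\sigma_k\varepsilon_k\Big|^p .
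\]
\begin{proof}
The summands on the left satisfy $B(r,C\sigma_{m+1})$, and $d_pC^2\sigma_{m+1}^2\leq\sum_{k=r}^m\sigma_k^2$. By Theorem \ref{thm:variance}, the left-hand side is at most $\gamma_p^p(\sum_{k\geq r}\sigma_k^2)^{p/2}$. Theorem 1 of \cite{latala} states that, for $p\geq2$ and nonincreasing $\sigma_k$, this quantity is at most the right-hand side.
\end{proof}
\end{cor}

\begin{rem}
For $p\geq4$ and large $C$, Corollary \ref{cor:rad} omits fewer summands than Proposition 4 of \cite{lis}. For $C$ close to $1$ it may omit more. We make no claim of optimality for the constant $r+2$ in Theorem \ref{thm:variance}, or for $d_p$ when $p<4$.
\end{rem}

\section{Gaussian approximation for all $p\geq2$}

To deduce \eqref{eq:intro1} we need some properties of $g(q)=\gamma_{2q}$. Let $\Psi=\Gamma'/\Gamma$. We use the standard estimate
\begin{equation}\label{eq:digamma}
0\leq\Psi(x+\tfrac12)-\log x=\int_0^\infty\Big(\frac1y-\frac1{2\sinh(y/2)}\Big)e^{-xy}\,dy\leq\frac1{24x^2},\qquad x>0 .
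\end{equation}

\begin{lem}\label{lem:gauss}
The function $g$ is concave. For $q\geq1$,
\[
\frac{2q}e\leq g(q)^2\leq2^{1/(2q)}\frac{2q}e,\qquad(g^2)'(q)\leq\frac45,\qquad\frac{g(q)}{g(q+1)}\geq3^{-1/4}.
\]
\begin{proof}
We have $q\log g(q)^2=q\log2+\int_0^q\Psi(x+\frac12)dx$. By \eqref{eq:digamma} and Stirling's formula, the ratio $g(q)^{2q}/(2q/e)^q$ increases from $1$ to $\sqrt2$ on $(0,\infty)$. Differentiating and using $\log z\leq z/e$, we get
\[
(g^2)'(q)=\frac{g(q)^2}q\log\frac{2e^{\Psi(q+1/2)}}{g(q)^2}\leq\frac{2e^{\Psi(q+1/2)}}{eq}\leq2e^{-23/24}<\frac45 .
\]
For $x\geq1/2$ put $y_j=1/(x+j)\leq2$, $j\geq0$. Since $\sum_{i>j}y_i^2\leq y_j$,
\[
\Psi'(x)^2=\Big(\sum_jy_j^2\Big)^2\leq\sum_j(y_j^4+2y_j^3)\leq4\sum_jy_j^3=-2\Psi''(x).
\]
Thus $e^{\Psi/2}$ is concave on $[1/2,\infty)$. The function $g(q)/\sqrt2=\exp\int_0^1\frac12\Psi(qx+\frac12)dx$ is a geometric mean of positive concave functions, so it is concave. In particular $g(q)/g(q+1)\geq g(1)/g(2)=3^{-1/4}$.
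\end{proof}
\end{lem}

Put $b=\sqrt2/e$, so that $b^2>1/4$, and let $\Delta(q)=\|S\|_{2q}-g(q)\sqrt v$. For even moments we prove slightly more than \eqref{eq:intro1}. The surplus will pay for the passage to other exponents.

\begin{lem}\label{lem:evenadd}
If $r\geq1$ is an integer and $B(r,1)$ holds, then
\[
-b(r-1)\leq\Delta(r)\leq b\big(r-\tfrac3{10}\big).
\]
\begin{proof}
We have $\Delta(1)=0$, so let $N=r-1\geq1$. For $1\leq m\leq N$,
\[
\frac{(r)_m\binom{r+m-1}{2m}}{\binom{2r}{2m}}=\prod_{i=0}^{m-1}\frac{r+i}4\Big(1-\frac1{2r-2i-1}\Big)\leq\prod_{i=0}^{m-1}\frac{N+i+\frac12}4\leq\delta^{2m},
\]
where $\delta^{2N}=4^{-N}\Gamma(2N+\frac12)/\Gamma(N+\frac12)$. The last step holds because the factors increase with $i$. By Lemma \ref{lem:even} and the binomial formula, $\|S\|_{2r}\leq g(r)(\sqrt v+\delta)$. Integrating \eqref{eq:digamma} over $[N,2N]$ gives $\delta^2\leq(N/e)\exp(1/(48N^2))$. Hence, by Lemma \ref{lem:gauss},
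\[
g(r)^2\delta^2\leq b^2r(r-1)e^{2/(5r)}\leq b^2r^2\Big(1-\frac3{5r}\Big)\leq b^2\Big(r-\frac3{10}\Big)^2 .
\]

We prove the lower bound by induction. If $(g(r)-g(N))\sqrt v\leq b$, then $\Delta(r)\geq\Delta(N)-b$ and we are done. Otherwise Lemma \ref{lem:gauss} gives $\sqrt v>\frac54b(g(r)+g(N))$. This implies $\sqrt v>2bg(r)$ and $v>25N/e^3$, so that $h=N/v<0.81$. On $[0,0.81]$ we have $(1-h)^{1/4}\geq1-h/2$, by concavity and the values at the endpoints. As $(v-i)(v-N+i)\geq v(v-N)$ for $0\leq i\leq N$, Proposition \ref{prop:lower} yields
\[
\|S\|_{2r}\geq g(r)\sqrt v\,(1-h)^{1/4}\geq g(r)\sqrt v-\frac{g(r)N}{2\sqrt v}.
\]
Therefore $\Delta(r)\geq-N/(4b)\geq-bN$.
\end{proof}
\end{lem}

\begin{thm}\label{thm:additive}
Let $p\geq2$, and let $X_1,\dots,X_n$ be independent centered variables satisfying $B(\lceil p/2\rceil,a)$. Then
\[
\bigg|\Big\|\sum_{k=1}^nX_k\Big\|_p-\gamma_p\Big(\sum_{k=1}^n\E X_k^2\Big)^{1/2}\bigg|\leq\frac{pa}{e\sqrt2}.
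\]
In particular, \eqref{eq:lis} implies \eqref{eq:intro1}. For each fixed $C\geq1$, no constant smaller than $1/(e\sqrt2)$ makes \eqref{eq:intro1} true for all $p\geq2$.
\begin{proof}
Take $a=1$. We must show that $|\Delta(q)|\leq bq$. By Lemma \ref{lem:evenadd} we may assume that $q=N+\tau$, where $N=r-1\geq1$ and $0<\tau<1$.

\emph{Upper bound.} Let $d=\max\{1,q(q-1)/2\}$. Theorem \ref{thm:variance} gives $\Delta(q)\leq dg(q)/(2\sqrt v)$, so we may assume that $\sqrt v<dg(q)/(2bq)$. Put $\theta=\tau r/q$ and $\epsilon=\theta-\tau=\tau(1-\tau)/q$. Then $1/q=(1-\theta)/N+\theta/r$. H\"older's inequality, the inequality of arithmetic and geometric means, Lemma \ref{lem:evenadd} and the concavity of $g$ give
\[
\|S\|_p\leq(1-\theta)\|S\|_{2N}+\theta\|S\|_{2r}\leq g(q+\epsilon)\sqrt v+b\big(q+\epsilon-\tfrac3{10}\big).
\]
We have $\epsilon\leq\tau(1-\tau)/(1+\tau)\leq1/5$. We also have $\epsilon d/q\leq1/8$. For $N=1$ this is the inequality $(3\tau-1)^2\geq0$, and for $N\geq2$ it follows from $d\leq q^2/2$. Thus, by Lemma \ref{lem:gauss},
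\[
\big(g(q+\epsilon)-g(q)\big)\sqrt v\leq\frac{2\epsilon}{5g(q)}\cdot\frac{dg(q)}{2bq}\leq\frac1{40b}\leq\frac b{10},
\]
and hence $\Delta(q)\leq bq$.

\emph{Lower bound.} If $(g(q)-g(N))\sqrt v\leq b(1+\tau)$, then Lemma \ref{lem:evenadd} gives $\Delta(q)\geq\Delta(N)-b(1+\tau)\geq-bq$. Otherwise, by Lemma \ref{lem:gauss},
\[
\sqrt v\geq\frac{5b(1+\tau)}{4\tau}\big(g(q)+g(N)\big)\geq\frac{5b(1+\tau)}{4\tau}(1+3^{-1/4})g(q).
\]
Let $\delta=bq/g(q)$. Since $q(1+\tau)-2\tau r=(1-\tau)(N-\tau)\geq0$, we obtain
\[
2\delta\sqrt v\geq5b^2(1+3^{-1/4})r>2.38\,r,\qquad\text{while}\quad\delta^2\leq q/e<0.37\,r .
\]
So $2\delta\sqrt v-\delta^2\geq2r\geq r+2$, that is, $v-r-2\geq(\sqrt v-\delta)^2$. Theorem \ref{thm:variance} now gives $\Delta(q)\geq-g(q)\delta=-bq$.

\emph{Optimality.} Take $n=1$ and $X_1=C\eta\mathcal E$, where $\eta$ is an independent Bernoulli variable of mean $C^{-2}$. Then $\sigma_1=1$ and \eqref{eq:lis} holds for every $r$. As $p\to\infty$,
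\[
\|X_1\|_p=C^{1-2/p}\,\frac{\Gamma(p+1)^{1/p}}{\sqrt2}\sim\frac{pC}{e\sqrt2},
\]
whereas $\gamma_p=O(\sqrt p)$.
\end{proof}
\end{thm}

\begin{thebibliography}{99}

\bibitem{bahr} B. von Bahr, \emph{On the convergence of moments in the central limit theorem}, Ann. Math. Statist. 36 (1965), 808--818.

\bibitem{bobkov} S. G. Bobkov, \emph{Berry--Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances}, Probab. Theory Related Fields 170 (2018), 229--262.

\bibitem{fk} X. Fang and Y. Koike, \emph{From $p$-Wasserstein bounds to moderate deviations}, arXiv:2205.13307.

\bibitem{gr} L. Goldstein and G. Reinert, \emph{Stein's method and the zero bias transformation with application to simple random sampling}, Ann. Appl. Probab. 7 (1997), 935--952.

\bibitem{haagerup} U. Haagerup, \emph{The best constants in the Khintchine inequality}, Studia Math. 70 (1982), 231--283.

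\bibitem{kca} E. M. Khribch and B.-E. Ch\'erief-Abdellatif, \emph{Convex-order comparison under Bernstein moment bounds: sharp constants and dimensional obstructions}, arXiv:2609.02398.

\bibitem{latala} R. Lata\l a, \emph{Gaussian approximation of moments of sums of independent symmetric random variables with logarithmically concave tails}, arXiv:1104.0372.

\bibitem{lis} M. Lis, \emph{Gaussian approximation of moments of sums of independent random variables}, arXiv:1505.04450.

\bibitem{pinelis} I. Pinelis, \emph{Exact Rosenthal-type bounds}, Ann. Probab. 43 (2015), 2511--2544.

\bibitem{utev} S. A. Utev, \emph{Extremal problems in moment inequalities}, in: Limit Theorems of Probability Theory, Trudy Inst. Mat. 5, Nauka, Novosibirsk, 1985, 56--75.

\end{thebibliography}

\end{document}
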